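# Complex Step Sizes for Certified Stopping of Parameter Selection in Logistic Regression

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A search for the regularization parameter $C$ of a linear classifier spends most of its time at large $C$, often only to find that nothing is gained there. We ask whether this can be certified without training at those values. For logistic regression on i.i.d. instances of norm at most one, we give a one-pass procedure that returns a lower confidence bound on the expected loss of all models of norm at most $B$. The bound is valid for every distribution and every dimension. Suppose the expected loss has a minimizer of norm at most $b\le B$ whose margins are bounded below by a constant. Then the bound is tight to any fixed accuracy after $\tilde O(bB+B^{4/3})$ instances, and this number is optimal up to logarithmic factors. Bounds based on the training loss need order $B^2$ instances. Our main tool is a stochastic gradient iteration with small random complex step sizes. Under the same margin condition, a run started at the optimum has essentially no bias.

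**Keywords:** regularization parameter; stopping condition; linear classification; stochastic gradient

## 1. INTRODUCTION

The regularization parameter $C$ of a linear classifier is usually selected by training at $C_{\min},\Delta C_{\min},\Delta^2C_{\min},\ldots$ and validating each model. Chu et al. [9] made this procedure automatic and accelerated it by warm start. They identified the end of the search as the main difficulty: large values of $C$ are expensive and rarely useful, but a safe upper bound is hard to derive. Their procedure stops when the previous solution nearly satisfies the optimality condition of the next problem. This is a statement about the training loss. What a user wants to know is that no skipped model would do better on new data.

The two statements can be far apart. Suppose the labels are fair coin flips and the $l$ training instances, drawn from a very large orthonormal set, are distinct. The zero model is optimal on new data, yet some model of norm $B$ gives every training instance the margin $B/\sqrt l$. The training loss therefore cannot rule out better models of norm $B$ unless $l$ is of order $B^2$. This is also the number of instances with which one can simply learn such a model.

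In this paper we show that ruling out better models is much cheaper than learning them. If a model of norm $b$ is optimal and its margins are bounded below by a constant, then about $bB$ instances are necessary and sufficient for $b\le B\le b^3$. This is the geometric mean of the learning costs $b^2$ and $B^2$. For larger $B$ the answer is $B^{4/3}$.

Several past works address related questions. Safe grid search [18, 22] bounds the validation error between trained values of $C$, and keeps training until the range is covered. Discrepancy principles [4, 6] stop least-squares iterations by comparing residuals with a noise level. In stochastic programming, lower confidence bounds on the optimal value come from sample optima [17] or from averaged linearizations [15], and their errors are of order $B/\sqrt l$. We start from the same weak duality as [15].

Other works test for signal with fewer instances than learning needs. Kong and Valiant [14] estimate the best achievable error, assuming for classification a correctly specified model with Gaussian features. Two-sample tests [3, 5, 12] concern the case in which the two classes have the same or nearly the same distribution. Our $B^{4/3}$ term corresponds to the $N^{2/3}$ cost of comparing two distributions on $N$ points [3, 23]. Without a norm bound, distribution-free testing of halfspaces from samples is as hard as learning them [8]. Here the features are arbitrary bounded vectors, the model may be misspecified, and the optimum is unknown and may be large. We know of no earlier bound polynomially below $B^2$ in this setting.

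The obstacle is bias. Stochastic gradient descent with step size $\eta$ has a bias of order $\eta$ on non-quadratic losses [10]. Extrapolation [10] and multilevel sampling [2] reduce it, but we need it to be negligible when the dimension is arbitrary and $\eta$ is only polylogarithmically small. We achieve this by a random rotation of each step in the complex plane. The idea is related to differentiation by contour integrals [16], complex simulation for measurement error [19], and complex Langevin dynamics [20].

We make two contributions. First, we prove dimension-free bounds on the fluctuation and the bias of the complex iteration. Second, we use them to build a stopping certificate and prove that its sample size is optimal up to logarithmic factors. All guarantees concern the expected logistic loss rather than accuracy. The constants are large, and we report no experiments.

The rest of this section gives the formulations. Section 2 studies the complex iteration, Section 3 applies it to parameter selection, and Section 4 determines the number of instances needed. Section 5 concludes. Proofs are in the supplementary materials that follow the references.

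### 1.1 Primal and Dual Formulations

Instances $(y,x)\in\{-1,1\}\times\mathbb R^n$ are i.i.d. with $\|x\|\le1$. We write $z=yx$ and

$$\xi(s)=\log(1+e^{-s}),\qquad p(s)=-\xi'(s)=\frac1{1+e^s}.$$

Logistic regression (LR) on $l$ instances returns the minimizer $w_C$ of

$$f(w;C)=\frac12\|w\|^2+C\sum_{j=1}^l\xi(w^Tz_j).$$

Because $f(w_C;C)\le f(0;C)$,

$$\|w_C\|^2\le 2Cl.\tag{1}$$

The expected loss and its minimum over a ball are

$$L(w)=E\,\xi(w^Tz),\qquad \mathrm{Opt}(B)=\min_{\|w\|\le B}L(w).$$

Let $h(q)=-q\log q-(1-q)\log(1-q)$. The dual problem of LR rests on

$$\xi(s)\ge h(q)-qs\quad\text{for } s\in\mathbb R,\ q\in[0,1],\tag{2}$$

with equality at $q=p(s)$.

Throughout, $c_0$ is a sufficiently small absolute constant. The letters $c$ and $K$ denote positive absolute constants that may change between formulas.

## 2. STOCHASTIC GRADIENTS AND COMPLEX STEP SIZES

We define the iteration in Section 2.1, and then separately discuss its fluctuations and its mean. We regard $\mathbb C^n$ as a real space with inner product $\langle a,a'\rangle=\mathrm{Re}(a^*a')$.

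### 2.1 The Iteration

Let $\omega=re^{i\theta}$, where $r$ is uniform on $[0,4]$ and, independently, $\theta$ has density $(1+\cos\theta)/(2\pi)$ on $[-\pi,\pi]$. Then $E\omega=1$ and $E\omega^k=0$ for all $k\ge2$. Hence every $F$ that is holomorphic near the disc $|\zeta|\le4$ satisfies

$$E\,F(\omega)=F(0)+F'(0).\tag{3}$$

A step multiplied by $\omega$ thus has its usual first-order effect and, on average, no higher-order effect.

The function $p$ has poles, so we modify it away from the real line. Fix odd $C^1$ functions $\varphi$ and $\psi$ such that

- $|\varphi|\le1$, $|\varphi'|\le1$, $\varphi(v)=v$ on $[0,3/4]$, and $\varphi=0$ on $[3,\infty)$;
- $0\le\psi'\le2$, $\psi=0$ on $[0,1/2]$, $\psi'=2$ on $[3/4,3]$, and $\psi'=0$ on $[4,\infty)$.

Define

$$P(u+iv)=p\bigl(u+i\varphi(v)\bigr)-i\psi(v).$$

Then $P=p$ on the strip $|v|\le1/2$. Given $W_0\in\mathbb C^n$, a *run* of length $T$ is

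$$W_{t+1}=W_t+\eta\,\omega_tP_tz_t,\qquad P_t=P(z_t^TW_t),\qquad t=0,\ldots,T-1,\tag{4}$$

where all $z_t$ and $\omega_t$ are independent. We write $E_t$ for expectation given the draws before step $t$.

### 2.2 Fluctuations of the Iterates

Fix $M\ge0$. We call $s\in\mathbb C$ *regular* if $|\mathrm{Im}\,s|\le1/2$ and $\mathrm{Re}\,s\ge-M-1$. Let $\chi_t=1$ if $z_t^TW_t$ is not regular, and $\chi_t=0$ otherwise.

The noise in $W_T$ may have norm of order $\eta\sqrt T$. The following theorem shows that the part caused by regular steps is nevertheless small in any fixed direction. It holds for every distribution.

**Theorem 1** *Let $\Lambda\ge1$ and $\eta\le c_0e^{-M}/\Lambda^2$. For every $T$ and every fixed $W_0$, we can write $W_T=EW_T+N+R$ with the following properties.*

1. *$E\|N\|^2\le(32\eta)^2T$, and every fixed $a\in\mathbb C^n$ satisfies*
$$\Pr\bigl(|\langle a,N\rangle|>\|a\|/32\bigr)\le4e^{-\Lambda}.$$
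2. *$R=\sum_{t<T}\bigl(\chi_tX_t-E_t[\chi_tX_t]\bigr)$, where $X_t$ is determined by the draws up to and including step $t$, and $\|X_t\|\le4\eta|P_t|\le32\eta$.*

Irregular steps are visible during the run, so the size of $R$ can be bounded from the data.

### 2.3 Means of the Iterates

Next we consider distributions for which a model of moderate norm is optimal.

**Definition 1** *Let $b\ge1$. A distribution is $(b,M)$-settled for length $T$ if $L$ has a minimizer $w^*$ over $\mathbb R^n$ such that*

$$\|w^*\|\le b\quad\text{and}\quad\Pr(z^Tw^*<-M)\le1/T.$$

*It is $(b,M)$-settled if this probability is zero.*

The definition restricts neither the dimension nor the covariance, and the logistic model need not be correct. The margin condition is imposed only at $w^*$.

**Theorem 2** *Assume the distribution is $(b,M)$-settled for length $T$. Let $\Lambda\ge7\log(8T)$ and $\eta\le c_0e^{-M}/\Lambda^2$. For every fixed $W_0$,*

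$$\|EW_T-w^*\|\le\|W_0-w^*\|+60\,T^{7/2}e^{-\Lambda/2}.\tag{5}$$

The last term is at most $1/16$. If we take the largest admissible $\Lambda$, it decreases faster than every power of $\eta$. Thus a run warm-started at the unknown optimum stays there on average, however far the individual iterates wander. The mean of a run started at zero has norm at most $3b$.

## 3. A CERTIFICATE FOR PARAMETER SELECTION

### 3.1 A Lower Bound of the Expected Loss

Start (4) at $W_0=0$ and let

$$H=\frac1T\sum_{t<T}h(\mathrm{Re}\,P_t),\qquad \mu=EW_T=\eta\sum_{t<T}E[P_tz_t].$$

We always have $\mathrm{Re}\,P_t\in[0,1]$. Apply (2) with $q=\mathrm{Re}\,P_t$ and $s=w^Tz_t$, take expectations, and average over $t$. This gives

$$L(w)\ge EH-\frac{\|\mu\|}{\eta T}\,\|w\|\qquad\text{for all } w\in\mathbb R^n.\tag{6}$$

The slope in (6) is a population version of the quantity checked in [9]. Indeed, $\nabla f(w_C;\Delta C)=(1-\Delta)w_C$, so their condition compares $\|w_C\|/(Cl)$ with a threshold. The difference is that (6) contains the norm of a mean, from which the noise has been averaged out. We estimate it by the inner product of two independent runs, a device familiar from high-dimensional mean testing [7].

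**Algorithm 1** A one-pass lower bound of the expected loss.

1. Given $l=2T$ instances, $\epsilon\in(0,1]$, and $M\ge0$.
2. Set $\Lambda\leftarrow7\log(8T)$ and $\eta\leftarrow c_0\min(\epsilon^2,e^{-M})/\Lambda^2$.
3. Run (4) from zero on the first $T$ instances. Record $W_T$, $H$, and $\Gamma=\sum_t\chi_t|P_t|^2$.
4. Run (4) from zero on the other $T$ instances with new step sizes. Record $W_T'$ and $\Gamma'$.
5. Set $S\leftarrow\sqrt T+\Lambda\eta^2(\Gamma+\Gamma')$.
6. Return $H$ and $\rho=\dfrac{150}{\eta T}\sqrt{|\langle W_T,W'_T\rangle|+S}$.

The algorithm stores two vectors, and its cost is linear in $n$ plus the size of the sparse data. It needs neither $b$ nor $B$. Our main result follows.

**Theorem 3** *Assume $T\ge1/\eta$.*

1. *For every distribution, with probability at least $0.9$,*
$$L(w)\ge H-\epsilon-\rho\|w\|\qquad\text{simultaneously for all } w\in\mathbb R^n.\tag{7}$$
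2. *If the distribution is $(b,M)$-settled for length $T$ and $T\ge b^2/\eta^2$, then with probability at least $0.9$,*
$$H\ge L(w^*)-\epsilon\qquad\text{and}\qquad\rho\le K\,\frac{b+T^{1/4}}{\eta T}.\tag{8}$$

For fixed $\epsilon$ and $M$, the slope in (8) is $\tilde O(b/l+l^{-3/4})$, whereas the classical slope is $l^{-1/2}$. A wrong choice of $M$ can make the bound loose but does not affect its validity. If the margins of $w^*$ have a sub-Gaussian lower tail of constant scale, we may take $M=O(\sqrt{\log T})$, which costs a factor $T^{o(1)}$.

### 3.2 Range of Regularization Parameters

Algorithm 1 can be run once before the warm-start search. Let

$$\bar C=\frac{\epsilon^2}{2l\rho^2}.$$

During the search, let $U_C$ be an upper confidence bound on $L(w_C)$ computed from validation data. We skip all remaining values up to $\bar C$ as soon as

$$U_C\le H+3\epsilon.\tag{9}$$

Because (7) is uniform in $w$, it applies even to models trained on the instances that Algorithm 1 used. Substituting (1) into (7), and (8) into the definition of $\bar C$, immediately gives the next theorem.

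**Theorem 4** *Assume $T\ge1/\eta$.*

1. *For every distribution, with probability at least $0.9$, all $C'\le\bar C$ satisfy $L(w_{C'})\ge H-2\epsilon$. On this event, if (9) holds and $U_C\ge L(w_C)$, no skipped model improves on $w_C$ by more than $5\epsilon$.*
2. *Under the assumptions of Theorem 3(2), with probability at least $0.9$, condition (9) holds whenever $U_C\le L(w^*)+2\epsilon$, and*
$$\bar C\ge c\,\epsilon^2\eta^2\min\bigl(l/b^2,\sqrt l\bigr).$$

To see how much is skipped, recall that $EL(w_C)\le L(w^*)+b^2/(2Cl)+4C$ [21, Corollary 13.8]. For fixed $\epsilon$ and $M$, the search therefore meets a nearly optimal model by some $C_0$ of order $b^2/l$. Up to logarithmic factors, the certificate then covers every parameter up to $\min(1/C_0,\sqrt l)$, with no training at those parameters.

## 4. THE NUMBER OF INSTANCES NEEDED

We now compare Algorithm 1 with all other procedures, regardless of their running time.

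**Definition 2** *Let $1\le b\le B$. An $(\epsilon,b,B,M)$-certificate is a possibly randomized statistic $\hat L$ of an i.i.d. sample such that*

- *$\Pr(\hat L\le\mathrm{Opt}(B)+\epsilon)\ge0.9$ for every distribution in every dimension, and*
- *$\Pr(\hat L\ge\mathrm{Opt}(B)-\epsilon)\ge0.9$ for every $(b,M)$-settled distribution.*

Taking the median of independent copies raises both probabilities in the usual way.

### 4.1 Logistic Regression

**Theorem 5** *Let $1\le b\le B$, where $B$ exceeds an absolute constant.*

1. *For fixed $\epsilon$ and $M$, there is a certificate that makes one pass over $O\bigl((bB+B^{4/3})\log^4B\bigr)$ instances. The dependence on $1/\epsilon$ and $e^M$ is polynomial.*
2. *If $\epsilon\le1/20$ and $M\ge1$, every certificate needs at least $c\,(bB+B^{4/3})/\log^4B$ instances.*

For the first part, run Algorithm 1 with accuracy $\epsilon/2$ and return $H-\rho B$. By Theorem 3, it suffices that

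$$T\ge K\max\Bigl\{\frac{b^2}{\eta^2},\ \frac{bB}{\epsilon\eta},\ \Bigl(\frac B{\epsilon\eta}\Bigr)^{4/3}\Bigr\},$$

and $1/\eta=O(\log^2T)$ for fixed $\epsilon$ and $M$. The second part is proved in Section V of the supplementary materials.

### 4.2 L1-loss SVM

Our method uses the analyticity of the logistic loss. Some smoothness is indeed necessary.

**Theorem 6** *Replace $\xi$ by $\max(0,1-s)$ in the definition of $L$. For large $B$ and $\epsilon\le c/\log^2B$, every $(\epsilon,2,B,1)$-certificate needs at least $cB^2/\log^2B$ instances.*

At $\epsilon=c/\log^2B$, Theorem 5 shows that $\tilde O(B^{4/3})$ instances suffice for LR.

## 5. CONCLUSIONS

For LR, one pass with complex step sizes gives a lower bound on the expected loss that is valid for every distribution. On settled distributions, it rules out models of large norm with a nearly optimal number of instances. Some questions remain.

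- We do not know whether the rate $bB+B^{4/3}$ can be attained without the margin condition on $w^*$.
- The L2 loss is differentiable but not analytic, so neither Theorem 5 nor Theorem 6 covers it.
- A practical implementation would need much sharper constants.

## 6. REFERENCES

[1] M. Aliakbarpour, T. Gouleakis, J. Peebles, R. Rubinfeld, and A. Yodpinyanee. Towards testing monotonicity of distributions over general posets. In *COLT*, 2019.

[2] H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. Stochastic bias-reduced gradient methods. In *NeurIPS*, 2021.

[3] T. Batu, L. Fortnow, R. Rubinfeld, W. D. Smith, and P. White. Testing closeness of discrete distributions. *JACM*, 60, 2013.

[4] G. Blanchard, M. Hoffmann, and M. Reiß. Optimal adaptation for early stopping in statistical inverse problems. *SIAM/ASA JUQ*, 6, 2018.

[5] C. L. Canonne, A. Jain, G. Kamath, and J. Li. The price of tolerance in distribution testing. In *COLT*, 2022.

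[6] A. Celisse and M. Wahl. Analyzing the discrepancy principle for kernelized spectral filter learning algorithms. *JMLR*, 22, 2021.

[7] S. X. Chen and Y.-L. Qin. A two-sample test for high-dimensional data with applications to gene-set testing. *Ann. Statist.*, 38, 2010.

[8] X. Chen, R. Ferreira Pinto Jr., N. Harms, S. Patel, and R. A. Servedio. Distribution-free halfspace testing with samples. arXiv:2608.11346, 2026.

[9] B.-Y. Chu, C.-H. Ho, C.-H. Tsai, C.-Y. Lin, and C.-J. Lin. Warm start for parameter selection of linear classifiers. In *KDD*, 2015.

[10] A. Dieuleveut, A. Durmus, and F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Ann. Statist.*, 48, 2020.

[11] D. A. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 3, 1975.

[12] O. Hagrass, B. K. Sriperumbudur, and B. Li. Spectral regularized kernel two-sample tests. *Ann. Statist.*, 52, 2024.

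[13] M. Hardt, B. Recht, and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. In *ICML*, 2016.

[14] W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. In *NeurIPS*, 2018.

[15] G. Lan, A. Nemirovski, and A. Shapiro. Validation analysis of mirror descent stochastic approximation method. *Math. Program.*, 134, 2012.

[16] J. N. Lyness and C. B. Moler. Numerical differentiation of analytic functions. *SIAM J. Numer. Anal.*, 4, 1967.

[17] W.-K. Mak, D. P. Morton, and R. K. Wood. Monte Carlo bounding techniques for determining solution quality in stochastic programs. *Oper. Res. Lett.*, 24, 1999.

[18] E. Ndiaye, T. Le, O. Fercoq, J. Salmon, and I. Takeuchi. Safe grid search with optimal complexity. In *ICML*, 2019.

[19] S. J. Novick and L. A. Stefanski. Corrected score estimation via complex variable simulation extrapolation. *JASA*, 97, 2002.

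[20] G. Parisi. On complex probabilities. *Phys. Lett. B*, 131, 1983.

[21] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

[22] A. Shibagaki, Y. Suzuki, M. Karasuyama, and I. Takeuchi. Regularization path of cross-validation error lower bounds. In *NIPS*, 2015.

[23] P. Valiant. Testing symmetric properties of distributions. *SIAM J. Comput.*, 40, 2011.

[24] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 47, 2019.

## SUPPLEMENTARY MATERIALS

Throughout, $\kappa=6e^M$, and $c_0$ is small enough that $\eta\le1/850$.

### I. Properties of the Iteration

Let $A(s)$ be the negative of the real $2\times2$ Jacobian of $P$ at $s$.

**Lemma 1** *We have $|P|\le8$, $0\le\mathrm{Re}\,P\le1$, and $\|A\|\le3$. For all $s,d\in\mathbb C$,*

$$\max\bigl(|Ad|^2,|A^Td|^2\bigr)\le25\langle d,Ad\rangle.\tag{10}$$

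*If $s$ is regular, then $|P(s)|\le1$ and*

$$|P(s)|^2|d|^2\le\kappa\langle d,Ad\rangle.\tag{11}$$

*Proof.* Suppose first that $|\mathrm{Im}\,s|\le1$. Then $\mathrm{Re}\,e^s>0$, so $|p(s)|\le1$ and $\mathrm{Re}\,p(s)\ge0$. Together with $|\psi|\le7$, this gives the bounds on $P$. Also $\xi''(s)=1/(4\cosh^2(s/2))$, where $|\arg\cosh(s/2)|\le1/2$ and $|\cosh(s/2)|\ge\cos(1/2)$. Hence $|\xi''(s)|\le1/3$ and $\mathrm{Re}\,\xi''(s)\ge|\xi''(s)|/2$.

Now take any $s=u+iv$. Write $g=g_1+ig_2=\xi''(u+i\varphi(v))$ and $d=d_1+id_2$. Then $Ad=g(d_1+i\varphi'd_2)+i\psi'd_2$, so $\|A\|\le3$ and

$$\langle d,Ad\rangle=g_1d_1^2+g_2(1-\varphi')d_1d_2+(g_1\varphi'+\psi')d_2^2,$$

$$\max\bigl(|Ad|^2,|A^Td|^2\bigr)\le2|g|^2|d|^2+2\psi'^2d_2^2.$$

Inequality (10) follows in each of three cases.

- If $|v|\le3/4$, then $\varphi'=1$ and $\langle d,Ad\rangle=g_1|d|^2+\psi'd_2^2$.
- If $3/4\le|v|\le3$, then $\psi'=2$. Using $2|d_1d_2|\le d_1^2/4+4d_2^2$, we get $\langle d,Ad\rangle\ge|g|d_1^2/4+d_2^2/3$.
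- If $|v|\ge3$, then $A$ is diagonal with entries in $[0,2]$.

At a regular point, $A$ is multiplication by $\xi''(s)=e^sp(s)^2$. Thus $\langle d,Ad\rangle\ge e^{-M-1}|p(s)|^2|d|^2/2$, which gives (11). ∎

The next lemma is a mean-square version of the usual non-expansiveness of gradient steps [13].

**Lemma 2** *Let $W_t$ and $\tilde W_t$ be runs with the same draws and fixed initial points. Put $\delta_t=W_t-\tilde W_t$ and $D_t=-\langle z_t^T\delta_t,P_t-\tilde P_t\rangle$. Then $|P_t-\tilde P_t|^2\le25D_t$ and*

$$E\|\delta_T\|^2+\eta\sum_{t<T}ED_t\le\|\delta_0\|^2.$$

*Proof.* Integrating (10) along a segment and using Jensen's inequality gives

$$|P(s)-P(s')|^2\le-25\langle s-s',P(s)-P(s')\rangle.\tag{12}$$

This is the first claim. Since $E\omega=1$ and $|\omega|\le4$,

$$E_t\|\delta_{t+1}\|^2\le\|\delta_t\|^2-(2\eta-400\eta^2)E_tD_t\le\|\delta_t\|^2-\eta E_tD_t.$$

Summing over $t$ finishes the proof. ∎

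### II. Proof of Theorem 1

Let $V_t(w)=E[W_T\mid W_t=w]$. Each step is a $C^1$ map with uniformly bounded derivative, so $V_t$ is $C^1$. By Lemma 2 it is $1$-Lipschitz. Put

$$X_t=V_{t+1}(W_{t+1})-V_{t+1}(W_t).$$

Then $\|X_t\|\le4\eta|P_t|$ and $W_T-EW_T=\sum_t(X_t-E_tX_t)$. Define $R$ as in the theorem, and define $N$ in the same way with $1-\chi_t$ in place of $\chi_t$. Orthogonality of martingale increments gives $E\|N\|^2\le(32\eta)^2T$.

It remains to prove the tail bound, for which we may take $\|a\|=1$. The argument is a discrete analogue of the semigroup proof of Poincaré inequalities. Let $a_t$ be the gradient of $\langle a,V_t(\cdot)\rangle$ at $W_t$, so $\|a_t\|\le1$. For a fixed $t$, write $z=z_t$, $A=A(z^TW_t)$, and

$$m=E_ta_{t+1},\qquad \tilde a=a_{t+1}-m,\qquad Q=E_t\langle z^Tm,A\,z^Tm\rangle,\qquad \sigma^2=E_t\|\tilde a\|^2.$$

Set $\Theta_t=\eta Q+\sigma^2/4\ge0$.

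**Step 1: the sum of the $\Theta_t$ is small.** By the chain rule, $a_t=m-\eta g$, where

$$g=E_t\bigl[A^T(\bar\omega_t\,z^Ta_{t+1})\,z\bigr]=E_t\bigl[A^T(z^Tm)\,z\bigr]+E_t\bigl[A^T(\bar\omega_t\,z^T\tilde a)\,z\bigr].$$

Lemma 1 and the Cauchy–Schwarz inequality give $\langle m,g\rangle\ge Q-20\sigma\sqrt Q$ and $\|g\|\le5\sqrt Q+12\sigma$. We also have $\|m\|^2=E_t\|a_{t+1}\|^2-\sigma^2$ and $40\eta\sigma\sqrt Q\le\sigma^2/2+800\eta^2Q$. Therefore

$$\|a_t\|^2\le E_t\|a_{t+1}\|^2-(2\eta-850\eta^2)Q-\Bigl(\frac12-288\eta^2\Bigr)\sigma^2\le E_t\|a_{t+1}\|^2-\Theta_t.$$

By telescoping, $E_t\sum_{j\ge t}\Theta_j\le1$ for every $t$.

We now use the moment argument of Kac and Khasminskii. We have

$$\Bigl(\sum_t\Theta_t\Bigr)^k\le k!\sum_{t_1\le\cdots\le t_k}\Theta_{t_1}\cdots\Theta_{t_k}.$$

Conditioning successively from the last index gives $E(\sum_t\Theta_t)^k\le k!$. Hence $E\exp(\sum_t\Theta_t/2)\le2$, and

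$$\Pr\Bigl(\sum_t\Theta_t>2\Lambda\Bigr)\le2e^{-\Lambda}.\tag{13}$$

**Step 2: $\Theta_t$ bounds the conditional variance.** Given $W_t$, $z_t$ and $\theta_t$, let

$$F(r)=\bigl\langle a,V_{t+1}(W_t+\eta re^{i\theta_t}P_tz)\bigr\rangle.$$

Because $r_t$ is uniform on $[0,4]$,

$$\langle a,X_t\rangle^2=\bigl(F(r_t)-F(0)\bigr)^2\le4\int_0^4F'(r)^2\,dr=16\,E_{r_t}F'(r_t)^2.$$

Further, $|F'(r_t)|\le\eta|P_t|\,|z^Ta_{t+1}|$, and $\chi_t$ does not depend on $r_t$. Using $|z^Ta_{t+1}|^2\le2|z^Tm|^2+2\|\tilde a\|^2$ and (11), we obtain

$$E_t\bigl[(1-\chi_t)\langle a,X_t\rangle^2\bigr]\le32\eta^2(\kappa Q+\sigma^2)\le32\eta\kappa\,\Theta_t.$$

**Step 3: concentration.** Freedman's inequality [11] concerns a martingale that starts at zero and has increments bounded by $\beta$. The probability that its final absolute value is at least $u$ while its conditional variances sum to at most $v$ is at most $2\exp\bigl(-u^2/(2v+2\beta u/3)\bigr)$.

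We apply this to $\langle a,N\rangle$ with $\beta=64\eta$, $v=64\eta\kappa\Lambda$ and $u=1/32$. For small $c_0$ the bound is at most $2e^{-\Lambda}$. Adding (13) completes the proof. ∎

### III. Proof of Theorem 2

Let $m_t(w)$ be the mean after $t$ steps from $w$. By Lemma 2, $m_t$ is $1$-Lipschitz, so it suffices to treat $W_0=w^*$. We prove by induction on $t<T$ that

$$\|m_{t+1}(w^*)-m_t(w^*)\|\le60\,T^{5/2}e^{-\Lambda/2}.\tag{14}$$

Summing (14) gives (5). The induction hypothesis implies $\|m_j(w^*)-w^*\|\le1/16$ for all $j\le t$.

**Step 1: margins stay near those of $w^*$.** Consider a run from a fixed point within distance $1/16$ of $w^*$. We claim that

$$\Pr\bigl(|z_j^T(W_j-w^*)|>1/4\bigr)\le40T^2e^{-\Lambda}\qquad\text{for } j\le t.\tag{15}$$

Let $\gamma_j$ be the probability of this event given $W_j$, and let $\tau$ be the first $j$ with $\gamma_j>1/T$. For $j<\tau$, Definition 1 gives $E_j\chi_j\le2/T$. Hence $I=\sum_{j<\min(\tau,T)}\chi_j$ satisfies $Ee^I\le e^{2(e-1)}\le32$, and $\Pr(I>\Lambda)\le32e^{-\Lambda}$.

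Apply Theorem 1 to the first $j$ steps, where $j\le t$. The three parts of $W_j-w^*$ are bounded as follows.

- By the induction hypothesis and the Lipschitz property, $\|EW_j-w^*\|\le1/8$.
- If $\tau\ge j$ and $I\le\Lambda$, then $\|R\|\le32\eta(\Lambda+2)\le1/16$.
- For fixed $z$, taking $a=z$ and $a=iz$ gives $|z^TN|\le1/16$ except with probability $8e^{-\Lambda}$.

Averaging over $z$ yields $E[\gamma_j\mathbf 1\{\tau\ge j\}]\le40e^{-\Lambda}$. By Markov's inequality, $\Pr(\tau=j)\le40Te^{-\Lambda}$. Thus $E\gamma_j\le40(1+jT)e^{-\Lambda}$, which proves (15).

**Step 2: the run is holomorphic in its initial point with high probability.** Fix $v\in\mathbb R^n$ with $\|v\|\le1$. Let $W_j(\zeta)$ be the run from $w^*+\eta\zeta v$, with the same draws for all $\zeta$. Put

$$u_j(\zeta)=z_j^T\bigl(W_j(\zeta)-w^*\bigr),\qquad \varrho_j=5-j/T.$$

For $|\zeta|\le5$, inequality (15) applies, and $|u_j(\zeta)|\le5\eta+32\eta j\le T$. Hence $E(|u_j(\zeta)|-1/4)_+\le40T^3e^{-\Lambda}$.

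Let $\mathcal E$ be the event that, for every $j<t$, the average of $(|u_j|-1/4)_+$ on the circle $|\zeta|=\varrho_j$ is at most $1/(80T)$. Markov's inequality and a union bound give

$$\Pr(\mathcal E^c)\le3200\,T^5e^{-\Lambda}.$$

We show that on $\mathcal E$, the map $W_j(\cdot)$ is holomorphic near the disc $|\zeta|\le\varrho_j$ for every $j\le t$. This is clear for $j=0$. If it holds for some $j<t$, then $(|u_j|-1/4)_+$ is subharmonic there. On $|\zeta|\le\varrho_{j+1}$, the Poisson kernel of the larger disc is at most $10T$, so $|u_j|\le1/4+1/8<1/2$. Because $z_j^Tw^*$ is real, step $j$ evaluates $P$ only where $P=p$. Thus $W_{j+1}(\cdot)$ is holomorphic near the smaller disc.

**Step 3: the first step has almost no effect on the mean.** Let $J$ be the real Jacobian at $w^*$ of the random $t$-step map. It does not depend on $v$. With an independent step size $\omega$, define

$$Y=E_\omega W_t(\omega)-W_t(0)-\eta Jv.$$

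Since $\varrho_t>4$, identity (3) gives $Y=0$ on $\mathcal E$. Lemma 2 gives $E\|W_t(\omega)-W_t(0)\|^2\le16\eta^2$ and, by Fatou's lemma, $E\|Jv\|^2\le1$. So $E\|Y\|^2\le1$, and

$$\bigl\|E_\omega m_t(w^*+\eta\omega v)-m_t(w^*)-\eta(EJ)v\bigr\|=\|EY\|\le\sqrt{\Pr(\mathcal E^c)}\le60\,T^{5/2}e^{-\Lambda/2}.$$

Take $v=p(z^Tw^*)z$ and average over an independent instance $z$. The first term becomes $m_{t+1}(w^*)$. The linear term vanishes because $Ev=-\nabla L(w^*)=0$. This proves (14). ∎

### IV. Proof of Theorem 3

Steps 1 and 2 hold for every distribution.

**Step 1: $H$ is close to its mean.** Concavity and symmetry of $h$ give $|h(q)-h(q')|\le h(|q-q'|)$. By (2) with $s=\log T$,

$$|h(q)-h(q')|\le1/T+\Lambda|q-q'|.\tag{16}$$

Replace one pair $(z_t,\omega_t)$ by an independent copy. The two runs differ by at most $64\eta$ after step $t$, so Lemma 2 gives $\sum_{j>t}E|P_j-\tilde P_j|^2\le K\eta$. By (16), the resulting change in $H$ has second moment at most $K(1/T^2+\Lambda^2\eta/T)$. The Efron–Stein inequality and $T\ge1/\eta$ now give $\mathrm{Var}\,H\le K\Lambda^2\eta\le Kc_0\epsilon^2$. Hence

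$$\Pr(|H-EH|>\epsilon/2)\le0.01.\tag{17}$$

**Step 2: the inner product estimates $\|\mu\|^2$.** By Theorem 1, write $W_T=\mu+N+R$ and $W_T'=\mu+N'+R'$. Let $R_t$ be the sum of the first $t$ terms of $R$, and put

$$G_t=\sum_{j<t}E_j\bigl[\chi_j|P_j|^2\bigr],\qquad v_t=1+16\eta^2G_t.$$

The number $v_{t+1}$ is known before step $t$, and $E_t\|R_{t+1}\|^2\le\|R_t\|^2+v_{t+1}-v_t$. Therefore

$$E\frac{\|R\|^2}{v_T}\le E\sum_{t<T}\frac{v_{t+1}-v_t}{v_{t+1}}\le E\log v_T\le\Lambda.$$

Next, every random variable $X\in[0,1]$ satisfies $Ee^{-X}\le e^{-EX/2}$. Applying this conditionally to $\chi_t|P_t|^2/64$ gives $E\exp\bigl((G_T/2-\Gamma)/64\bigr)\le1$. So $G_T\le2\Gamma+128\Lambda$ except with probability $e^{-\Lambda}$. Since $\Lambda\le15\sqrt T$, with probability at least $0.99-e^{-\Lambda}$,

$$\|R\|^2\le100\Lambda(2+32\eta^2\Gamma)\le3200\,S.$$

The same holds for $R'$. Also $\|N'\|\le\sqrt T$ except with probability $(32\eta)^2$.

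Now expand

$$\langle W_T,W_T'\rangle=\langle\mu+R,\mu+R'\rangle+\langle N,W_T'\rangle+\langle\mu+R,N'\rangle.$$

The vector $N$ is independent of $W'_T$, and $N'$ is independent of $R$. By Theorem 1, the last two terms are at most $\|W_T'\|/32$ and $\|\mu+R\|/32$ in absolute value, except with probability $8e^{-\Lambda}$. Let $\bar r=\max(\|R\|,\|R'\|)$. With probability at least $0.97$, all these bounds hold and

$$\bigl|\langle W_T,W_T'\rangle-\|\mu\|^2\bigr|\le2\|\mu\|\bar r+\bar r^2+\frac{2\|\mu\|+2\bar r+\sqrt T}{32}\le\frac{\|\mu\|^2}2+10^4S.\tag{18}$$

Inequality (18) implies $\|\mu\|\le\eta T\rho$. Together with (6) and (17), this proves part 1.

For the remaining steps, assume the conditions of part 2.

**Step 3: the value $H$.** Let $p_t^*=p(z_t^Tw^*)$. Since $E[p^*_tz_t]=0$, the equality case of (2) gives $Eh(p_t^*)=L(w^*)$. The same fact and (12) give

$$E\|W_{t+1}-w^*\|^2\le E\|W_t-w^*\|^2-\frac{2\eta}{25}E|P_t-p_t^*|^2+1024\eta^2.$$

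Summing and using $T\ge b^2/\eta^2$, we get $T^{-1}\sum_tE|P_t-p_t^*|^2\le K\eta$. By (16),

$$EH\ge L(w^*)-1/T-K\Lambda\sqrt\eta\ge L(w^*)-\epsilon/2.$$

With (17), this gives the first inequality in (8).

**Step 4: the slope $\rho$.** Let $\tilde W_t$ be the run from $w^*$ with the same draws as $W_t$. Write $s=z_t^TW_t$ and $\tilde s=z_t^T\tilde W_t$. By Definition 1 and (15), except with probability $2/T$ we have $z_t^Tw^*\ge-M$ and $|\tilde s-z_t^Tw^*|\le1/4$. In that case every point within $1/4$ of $\tilde s$ is regular.

Suppose this holds and $\chi_t=1$. Then $d=s-\tilde s$ satisfies $|d|>1/4$, and

$$D_t=\int_0^1\bigl\langle d,A(\tilde s+\lambda d)\,d\bigr\rangle\,d\lambda.$$

The integrand is nonnegative, and (11) applies for $\lambda\le1/(4|d|)$. Hence some point $s'$ of the segment satisfies $|P(s')|^2\le16\kappa D_t$. By (10), $|P(s)-P(s')|^2\le25D_t$. Thus $|P_t|^2\le(32\kappa+50)D_t\le50\kappa D_t$.

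Lemma 2 gives $\eta\sum_tED_t\le b^2$. Adding the exceptional steps, on which $|P_t|^2\le64$, we obtain

$$E\Gamma\le50\kappa b^2/\eta+128,\qquad\text{so}\qquad\Lambda\eta^2E\Gamma\le b^2.$$

Therefore $S\le\sqrt T+100b^2$ with probability at least $0.98$. Theorem 2 gives $\|\mu\|\le3b$, so (18) yields $|\langle W_T,W_T'\rangle|\le K(b^2+\sqrt T)$. This is the second inequality in (8). The failure probabilities sum to at most $0.06$. ∎

### V. Proofs of Theorem 5(2) and Theorem 6

It suffices to specify the law of $z$, since we may take $y$ uniform and $x=yz$. We write $e_j$ for the coordinate vectors. In this section $N$ is an integer.

**The term $B^{4/3}$.** For distributions $q,q'$ on $N$ points, distinguishing $q=q'$ from $\|q-q'\|_1\ge1$ with probability $0.9$ requires $\Omega(N^{2/3})$ samples [3, 23]. Let $N=\lfloor B^2\rfloor$. Take $z=e_j$ with probability $q_j/2$ and $z=-e_j$ with probability $q_j'/2$.

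If $q=q'$, then $w^*=0$ and $\mathrm{Opt}(B)=\log2$. If $\|q-q'\|_1\ge1$, take $w_j=\mathrm{sign}(q_j-q'_j)$. From $\xi(s)\le\log2-s/2+s^2/8$ we get $\mathrm{Opt}(B)\le\log2-1/8$. A certificate with $\epsilon\le1/20$ distinguishes the two cases, so it needs $\Omega(B^{4/3})$ instances.

**Two priors.** The remaining bounds use moment matching, as in the lower bounds for support size [24] and for testing that all probabilities are large [1]. Let $k=\lceil\log B\rceil$ and $D=4k^2+1$. Let $u_0,\ldots,u_k$ be the extremal points of the degree-$k$ Chebyshev polynomial on $[1,D]$. Lagrange interpolation gives coefficients $\alpha_j$ of alternating signs such that $F(0)=\sum_j\alpha_jF(u_j)$ for all polynomials $F$ of degree at most $k$. Taking $F=1$ and then the Chebyshev polynomial shows that

$$\sum_j\alpha_j=1,\qquad\sum_j|\alpha_j|=\cosh\Bigl(k\,\mathrm{arccosh}\frac{D+1}{D-1}\Bigr)\le\cosh1<2.$$

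Let $\nu_0$ put weight $(\alpha_j)_+$ on $u_j$. Let $\nu_1$ put weight $(-\alpha_j)_+$ on $u_j$ and weight $1$ on $0$. Their total weights are equal and at most $3/2$, and we normalize both. Then $\nu_0$ is supported on $[1,D]$, $\nu_1(\{0\})\ge2/3$, and their first $k$ moments agree.

If $\lambda D\le1$, expanding the Poisson probabilities in powers of $\lambda u$ shows that the two mixtures of $\mathrm{Poisson}(\lambda u)$ have total variation distance at most $\sum_{j>k}2^j/j!=o(B^{-2})$. Thus the distance between the laws of $N\le B^2$ independent such counts tends to zero as $B\to\infty$.

In each construction below, we draw $v_1,\ldots,v_N$ i.i.d. from $\nu_0$ or from $\nu_1$. Call $j$ *empty* if $v_j=0$. Under $\nu_1$ and for $N\ge100$, at least half of the indices are empty with probability $0.99$.

We then form a measure $\mathcal Q$ of total mass $Z\ge1$ and let $z$ have law $\mathcal Q/Z$. For large $m$, a Poisson process of intensity $2m\mathcal Q$ supplies $m$ i.i.d. instances with probability $0.99$. If a certificate with $m$ instances separates the two priors, the two laws of this process must therefore have total variation distance bounded away from zero.

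**The term $bB$.** If $b<10$, the bound $\Omega(B^{4/3})$ already suffices. Otherwise let

$$b'=\min\bigl(b,B/(16D)\bigr),\qquad N=\lfloor b'^2\rfloor,\qquad a=4b'/B\le1/(4D).$$

For large $B$ we have $N\ge100$. Let $\mathcal Q$ put mass $1/N$ on $ae_j$ and mass $2av_j/N$ on each of $e_j$ and $-e_j$. Then $1\le Z\le2$.

Under $\nu_0$, the derivative of $L$ in $w_j$ is a positive multiple of $2v_j\tanh(w_j/2)-p(aw_j)$. It is negative at $0$ and positive at $1$. So the minimizer lies in $(0,1)^N$, and the distribution is $(b,1)$-settled. By convexity at zero,

$$\mathrm{Opt}(B)\ge\log2-a/2\ge\log2-1/40.$$

Under $\nu_1$, set $w_j=4/a$ on empty indices and $w_j=0$ elsewhere. Then $\|w\|\le B$. If at least half of the indices are empty,

$$\mathrm{Opt}(B)\le\log2-\frac{\log2-\xi(4)}4<\log2-1/6.$$

A certificate with $\epsilon\le1/20$ therefore separates the priors. However, the Poisson process depends on $v_j$ only through the total count at $\pm e_j$, which has mean $8mav_j/N$. For $m=\lfloor N/(8aD)\rfloor$, the two laws have vanishing distance. Hence a certificate needs more than this number of instances, which is at least $c\,b'B/D\ge c\,bB/\log^4B$. This proves Theorem 5(2). ∎

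**L1-loss SVM.** Let $N=\lfloor B^2/10\rfloor$ and $g_j=(e_0+e_j)/\sqrt2$. Let $\mathcal Q$ put mass $1/N$ on $-g_j$ and mass $v_j/N$ on $g_j$. The mean $\bar Z\in[1,D+1]$ of $Z$ is the same under both priors. By Hoeffding's inequality, $|Z-\bar Z|\le0.01$ with probability tending to one.

Under $\nu_0$, every index contributes at least $2/(NZ)$ to the loss of any model, because $(1+s)_++(1-s)_+\ge2$ and $v_j\ge1$. The model $\sqrt2e_0$ attains this value and has margins $\pm1$. So the distribution is $(2,1)$-settled and $\mathrm{Opt}(B)=2/Z$.

Under $\nu_1$, the model $\sqrt2e_0-2\sqrt2\sum_{j\text{ empty}}e_j$ has norm at most $B$. Its loss is at most $1/Z$ when at least half of the indices are empty.

A certificate with $\epsilon\le1/(3D+3)$ therefore separates the priors. The count at $g_j$ has mean $2mv_j/N$, so the two laws have vanishing distance for $m=\lfloor N/(2D)\rfloor$. This number is at least $cB^2/\log^2B$, which proves Theorem 6. ∎
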